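# Classification of persistent short-time expansions of characteristic functions, with an application to volatility smiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study short-time expansions of the conditional characteristic function of an Itô semimartingale that hold uniformly over an interval of dates. No model is imposed on the spot characteristics. We assume that the Gaussian limit is approached at a power rate, and that the log-characteristic function equals a polynomial plus $T^\gamma f_t(u)$, with $0<\gamma<1$, up to an error that is smaller by a power of the tenor $T$. If $f$ and volatility satisfy a Hölder-type condition in time, then $f_t$ is a polynomial plus a stable exponent of index $2-2\gamma$, and the stable coefficients count the small jumps of the process. Conversely, every such shape with real coefficients occurs. On explicit parameter ranges we bound the degree of the polynomial and show that all smaller degrees are attained. If the error is only $o(T^\gamma)$, the classification fails, and a continuous price can reproduce the term generated by stable jumps. As an application, a limiting implied volatility smile of polynomial growth that persists with a power-rate error must be a polynomial.

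## 1. Introduction

Let $x$ be an Itô semimartingale on a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{t\ge0},\mathbb Q)$ satisfying the usual conditions:
$$
x_t=x_0+\int_0^t\alpha_s\,ds+\int_0^t\sigma_s\,dW_s+\int_0^t\!\!\int_{|z|\le1}z\,(\mu-\nu)(ds,dz)+\int_0^t\!\!\int_{|z|>1}z\,\mu(ds,dz).\tag{1.1}
$$
Here $\mu$ is the jump measure of $x$ and $\nu(ds,dz)=F_s(dz)\,ds$ is its compensator. We consider
$$
\mathcal L_{t,T}(u)=\mathbb E_t\big[e^{iu(x_{t+T}-x_t)/\sqrt T}\big],\qquad u\in\mathbb R,
$$
where $\mathbb E_t$ is conditional expectation given $\mathcal F_t$. If $x$ is a log-price and $\mathbb Q$ is a pricing measure, then $\mathcal L_{t,T}(u)$ is the value of a portfolio of options with tenor $T$ [3, 20]. Under weak conditions it tends to $e^{-u^2\sigma_t^2/2}$ as $T\to0$.

Chong and Todorov [6] computed the next terms when volatility is driven by fractional kernels and the jumps may have infinite variation. Their formula has two leading non-Gaussian contributions. Rough volatility gives a multiple of $iu^3$. Jumps give their spot Lévy exponent, which is not a polynomial in $u$. This difference is what makes the two effects separable in their model.

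The present paper asks whether this structure comes from the model or holds for all models. Could some other volatility dynamics produce a term like $|u|^\beta$ and so imitate jumps? Which terms are possible at all? A single date imposes little, because any family of laws that increases in convex order is the family of marginals of a martingale [16]. But an expansion is useful only if it holds again on the next date, and expansions at different dates are linked by the tower property. We therefore suppose that
$$
\log\mathcal L_{t,T}(u)=p_{t,T}(u)+T^\gamma f_t(u)+O(T^{\gamma+\kappa})\tag{1.2}
$$
uniformly over an interval of dates, where $0<\gamma<1$, $\kappa>0$, and $p_{t,T}$ is an arbitrary random polynomial of bounded degree. We also suppose that the characteristics are bounded, that the Gaussian limit is attained at some rate $T^H$, and that $\sigma^2$ and $f$ satisfy Hölder-type conditions in $t$ that allow for jumps. We prove the following.

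1. The function $f_t$ is a polynomial plus a stable exponent of index $2-2\gamma$. The two stable coefficients are the intensities of the small positive and negative jumps of $x$. Under (1.2), volatility can therefore neither imitate these jumps nor hide them.
2. If $p_{t,T}$ is quadratic and $\gamma+\kappa\le3H$, the polynomial has degree at most
$$3+\log_2\Big(1+\frac{\gamma-H}{\kappa}\Big).$$
For $H$ close to $\gamma$, only the cubic term and the jump term of [6] remain.
3. Every real polynomial in $iu$, plus any stable exponent of index $2-2\gamma$, occurs in an arbitrage-free model. When $\gamma+\kappa\le2H$, every degree strictly below the bound is attained.
4. If the error in (1.2) is only $o(T^\gamma)$, a continuous price can produce any continuous Hermitian function that vanishes at zero. This includes the stable exponents.

Most work on short-time asymptotics starts from a model and derives an expansion. See [21] for semimartingale characteristics, [1, 9] for rough volatility, [10] for stable-like jumps, and [2, 6, 11] for both together. In particular, Burés and Vives [2] use the orders of skew and curvature to tell the two mechanisms apart within their model. Cheng and Cheng [5] prescribe cumulants at one date, and Pigato [19] obtains an exploding skew at a special initial state of a local volatility model.

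There are fewer results in the inverse direction. Carr and Wu [4] infer the presence of jumps from decay rates of option prices, and Durrleman [8] recovers semimartingale volatility dynamics from a regular smile. The closest result that we know is due to Fukasawa [13]: for continuous prices and outside a null set of expiries, a power-law skew limits the Hölder exponent of volatility. These results do not classify the possible shapes of the expansion.

Our proof starts from the drift identity for conditional log-characteristic functions. This identity underlies the consistency condition of [15] and the cumulant recursions of [12, 17]. We apply divided differences in $u$ to it and alternate it with an energy estimate. The resulting iteration is in the spirit of Norris's lemma [18].

Section 2 contains the assumptions and Section 3 the main results. Section 4 treats implied volatility. Sections 5–8 contain the proofs, and the appendix collects the facts on divided differences that we use.

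## 2. Setup and assumptions

Write $c_t=\sigma_t^2$ and
$$
\psi_t(\theta)=i\theta\alpha_t-\tfrac12\theta^2c_t+\int\big(e^{i\theta z}-1-i\theta z\mathbf 1_{\{|z|\le1\}}\big)F_t(dz).
$$
Fix a stopping time $\rho\le1$, an integer $d\ge2$, and numbers
$$
0<\gamma<1,\qquad 0<H<\tfrac12,\qquad H\le\gamma,\qquad\kappa>0.
$$
All conditions concern dates $t<\rho$ only.

Let $y$ be an adapted process with values in a normed space that is right-continuous on $[0,\rho)$. We call $y$ *$a$-regular* if, for some constant $K$,
$$
\sup_t\ \mathbb Q\big(\|y_s-y_t\|\ge KT^a\text{ for some }s\in[t,t+T]\text{ with }s<\rho\big)=o(T^\gamma),\qquad T\to0.\tag{2.1}
$$
For function-valued processes, adaptedness is meant pointwise.

**Assumption A.**

1. The process $|\alpha_t|+c_t+\int(z^2\wedge1)F_t(dz)$ is bounded by a constant on $[0,\rho)$, and $c$ is $H$-regular.
2. For every $U>0$ there is a constant $K$ such that, for all $t$, $T\le1/K$ and $|u|\le U$,
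$$\big|e^{u^2c_t/2}\mathcal L_{t,T}(u)-1\big|\le KT^H\qquad\text{a.s. on }\{t<\rho\}.$$

By part 2, the principal logarithm of $\mathcal L_{t,T}(u)$ is defined for small $T$.

**Assumption B.** There is a complex random field $f_t(T,u)$ such that the following holds for every $U>0$.

1. As a process with values in $C_b((0,1]\times[-U,U])$, $t\mapsto f_t$ is bounded by a constant and $\kappa$-regular.
2. There are a constant $K$ and random polynomials $p_{t,T}$ of degree at most $d$ such that, for all $t$, $T\le1/K$ and $|u|\le U$,
$$\big|\log\mathcal L_{t,T}(u)-p_{t,T}(u)-T^\gamma f_t(T,u)\big|\le KT^{\gamma+\kappa}\qquad\text{a.s. on }\{t<\rho\}.$$

The exponents $H$ and $\kappa$ may be arbitrarily small. Condition (2.1) holds for processes with a bounded $a$-Hölder seminorm. By Markov's inequality, it also holds for $a<(1-\gamma)/p$ if the oscillation of $y$ over $[t,t+T]$ has $p$th moment $O(T)$, uniformly in $t$. Volatility may thus be rough and have jumps of infinite variation.

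We assume no kernel representation and no independence between jumps and volatility. The jump measure $F_t$ needs no regularity in time, and its activity is not restricted. The coefficients of $p_{t,T}$ may fluctuate arbitrarily and may be much larger than $T^\gamma$. Expansion (1.2) is the case where $f_t(T,u)$ does not depend on $T$.

The substantive requirement is uniformity in $t$. The expansion of [6] is stated at a fixed date, and we do not use it in any proof.

## 3. Classification of short-time expansions

For random variables $\xi_t$ indexed by the dates $t\in T\mathbb N_0$, define the average
$$
\overline{\mathbb E}[\xi]=T\sum_{t\in T\mathbb N_0}\mathbb E\big[\xi_t\mathbf 1_{\{t<\rho\}}\big].
$$
The first result identifies the expansion up to a polynomial.

**Theorem 3.1.** *Under Assumptions A and B there is an integer $m=m(H,\gamma,\kappa,d)$ such that, for every finite set $\mathcal U\subset\mathbb R$,*
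$$
\overline{\mathbb E}\Big[\inf_{\deg p<m}\ \max_{u\in\mathcal U}\Big|\log\mathcal L_{t,T}(u)-\mathbb E_t\!\int_t^{(t+T)\wedge\rho}\psi_s\big(\tfrac u{\sqrt T}\big)\,ds-p(u)\Big|\Big]=o(T^\gamma).\tag{3.1}
$$
*Moreover,*
$$
J(T):=\mathbb E\sum_{s\le\rho}\big((\Delta x_s)^2\wedge T\big)=O(T^\gamma).\tag{3.2}
$$

Put $\beta=2-2\gamma\in(0,2)$ and define the one-sided stable exponents
$$
S^\pm(u)=\int_0^\infty\big(e^{\pm iuz}-1\mp iuz\mathbf 1_{\{z\le1\}}\big)\,\beta z^{-1-\beta}\,dz.
$$
Up to a linear function, $S^+(u)$ equals $-\Gamma(1-\beta)|u|^\beta e^{-i\pi\beta\operatorname{sgn}(u)/2}$ if $\beta\ne1$, and $-\frac\pi2|u|-iu\log|u|$ if $\beta=1$. Neither its even nor its odd part is smooth at zero. Hence no nontrivial linear combination of $S^+$ and $S^-$ is smooth.

**Theorem 3.2.** *Let Assumptions A and B hold. Suppose that, for all $t<\rho$, $f_t(T,\cdot)$ converges locally uniformly to a function $f_t(0,\cdot)$ as $T\to0$. Then almost surely, for all $t<\rho$,*
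$$
f_t(0,u)=P_t(iu)+a_t^+S^+(u)+a_t^-S^-(u),\qquad u\in\mathbb R.\tag{3.3}
$$
*Here $a_t^\pm\ge0$, and $P_t$ is a polynomial of degree less than $m$ whose coefficients of order greater than $d$ are real. Furthermore, for every $\tau\le1$,*
$$
h^\beta\,\#\{s\le\tau\wedge\rho:\ \pm\Delta x_s>h\}\longrightarrow\int_0^{\tau\wedge\rho}a_s^\pm\,ds\qquad\text{in }L^1\text{ as }h\to0.\tag{3.4}
$$
*In particular, if $x$ is continuous, then $f_t(0,\cdot)$ is a polynomial.*

Stable-like behavior of the small jumps is a conclusion here, and not a hypothesis. The next result bounds the degree.

**Theorem 3.3.** *In the setting of Theorem 3.2, suppose that $d=2$ and $\gamma+\kappa\le3H$. Then almost surely, for all $t<\rho$,*
$$
\deg P_t\le3+\log_2\Big(1+\frac{\gamma-H}{\kappa}\Big).\tag{3.5}
$$

Suppose, for example, that $d=2$, $\gamma\le\frac12$, and Assumption A holds for every $H<\gamma$. We may decrease $\kappa$ so that $\kappa\le\gamma$ and then take $H$ close to $\gamma$. Theorem 3.3 shows that, modulo quadratics,
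$$
f_t(0,u)=\theta_t\,iu^3+a_t^+S^+(u)+a_t^-S^-(u)
$$
for some real $\theta_t$. In this regime the two leading terms found in [6] are the only possible ones.

We turn to the converse. The next two theorems use a process
$$
x^0_t=\int_0^t\sigma_s\,dW_s-\frac12\int_0^t\sigma_s^2\,ds,\qquad t\le2,\tag{3.6}
$$
where $\sigma$ is adapted to $W$, has $H$-Hölder paths, and satisfies $\sigma_0=1$ and $\frac12\le\sigma^2\le\frac32$. They also use a positive continuous adapted process $\lambda$ with $\lambda_0=1$. We say that an assumption holds *locally* if it holds for each member of a sequence of stopping times $\rho_N$ with $\mathbb Q(\rho_N=1)\to1$.

**Theorem 3.4.** *Let $a^\pm\ge0$, and let $P$ be a real polynomial that is divisible by $z^3$ and has degree at most $n+2$, where $n\ge1$. Suppose that*
$$
\gamma+\kappa\le2H,\qquad(2^{n-1}-1)\kappa<\gamma-H.\tag{3.7}
$$
*Then there are $x^0$ and $\lambda$ as above and an independent Lévy process $L$, which is zero if $a^\pm=0$, with the following properties. For $x=x^0+L$, the price $e^x$ is a martingale, and Assumptions A and B hold locally with $d=2$ and*
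$$
f_t(T,u)=\lambda_tP(i\sigma_tu)+a^+S^+(u)+a^-S^-(u).
$$

For any $\gamma\in(0,1)$ and any $n$, condition (3.7) holds if $H\in(\gamma/2,\gamma\wedge\frac12)$ and $\kappa$ is small. So the list (3.3) cannot be shortened.

The second inequality in (3.7) says exactly that $n+2$ is strictly less than the right-hand side of (3.5). Hence (3.5) is optimal when $\gamma+\kappa\le2H$, except possibly when its right-hand side is an integer.

**Theorem 3.5.** *Let $H\in(\gamma/2,\gamma\wedge\frac12)$, and let $g:\mathbb R\to\mathbb C$ be continuous with $g(0)=0$ and $g(-u)=\overline{g(u)}$. Then there are $x=x^0$ and $\lambda$ as above such that Assumption A holds locally and*
$$
\log\mathcal L_{t,T}(u)=p_{t,T}(u)+T^\gamma\lambda_t\,g(\sigma_tu)+o(T^\gamma),
$$
*with $p_{t,T}$ quadratic. For $t\le1$ and $|u|\le U$, the remainder is bounded by a random quantity that depends only on $U$ and $T$ and is almost surely $o(T^\gamma)$.*

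With $g(u)=-|u|^\beta$, this continuous price has, at every date, the same leading non-Gaussian term as a price with stable jumps. The power gain in Assumption B is therefore essential.

**Remark 3.6.** The restriction $\gamma<1$ is also essential. Let $x=\int\sigma\,dW$, where $c$ jumps from a constant $c_0$ to $c_0+1$ at an independent standard exponential time. Before that time,
$$
\log\mathcal L_{t,T}(u)=-\tfrac12u^2c_0+T\int_0^1\big(e^{-u^2r/2}-1\big)\,dr+O(T^2).
$$
The term of order $T$ is not a polynomial, although $x$ is continuous.

## 4. Application: Limiting shapes of the volatility smile

Suppose that $e^x$ is a martingale and that interest rates are zero. Let $\Sigma_{t,T}(z)$ be the Black–Scholes implied volatility at date $t$ for tenor $T$ and log-strike $x_t+z\sqrt T$.

**Corollary 4.1.** *Let part 1 of Assumption A hold, with $c$ bounded away from zero on $[0,\rho)$, and let $\kappa\le H$. Suppose that there are a constant $K$ and a random field $\Theta_t(z)$ such that $t\mapsto\Theta_t(\cdot)/(1+|\cdot|)^K$ is a bounded $\kappa$-regular process in $C_b(\mathbb R)$. Suppose also that, for all $t$ and $T\le1/K$, almost surely on $\{t<\rho\}$,*
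$$
|\Sigma_{t,T}(0)-\sigma_t|\le KT^H,\qquad\sup_{|z|\le\log(1/T)}\frac{|\Sigma_{t,T}(z)-\Sigma_{t,T}(0)-T^\gamma\Theta_t(z)|}{(1+|z|)^K}\le KT^{\gamma+\kappa}.\tag{4.1}
$$
*Then almost surely $\Theta_t$ is a polynomial for all $t<\rho$. If in addition $\gamma+\kappa\le3H$, its degree is at most $1+\log_2(1+(\gamma-H)/\kappa)$.*

Shapes such as $|z|$ or $\sqrt{1+z^2}-1$ therefore cannot persist in the sense of (4.1), whether or not the price jumps. In the range of the degree bound, a nonlinear limiting smile requires $H\le\gamma-\kappa$, and a smile of degree three requires $H\le\gamma-3\kappa$.

## 5. Proof of Theorem 3.1

Put
$$\varepsilon=T^\gamma,\qquad\eta=T^\kappa,\qquad\delta=T^H,$$
and let $T$ be small. Fix a finite set $\mathcal U\subset[-U,U]$. The letter $D$ denotes a divided difference with nodes in $\mathcal U$, and $|y|_j$ is the maximum of $|Dy|$ over all $D$ of order at least $j$. Indices $j$ are always less than $\#\mathcal U$.

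Constants $C$ and terms $o(\cdot)$ are deterministic and do not depend on $t$. They depend on $\mathcal U$ only through $U$, $\#\mathcal U$ and a lower bound on the spacing of its points. For $D$ of order $k$, put $\varphi_D(z)=D[u\mapsto e^{iuz}]$. By the appendix,
$$
|\varphi_D(z)|\le C(|z|\wedge1)^k.\tag{5.1}
$$

### 5.1. The log-characteristic function at a fixed expiry

Fix $t\in T\mathbb N_0$. We work on $\{t<\rho\}$ and on the time interval $[t,t+T]$. Let $\zeta$ be the minimum of $\rho$ and the first time $s\ge t$ at which $|c_s-c_t|\ge K\delta$ or $\|f_s-f_t\|\ge K\eta$, with $K$ from (2.1). By right-continuity, $\zeta>t$. Put $\pi=\mathbb Q(\zeta\le t+T\mid\mathcal F_t)$. Since $\rho$ lies in at most one of the intervals $(t,t+T]$, (2.1) gives
$$
\overline{\mathbb E}[\pi]\le T+o(\varepsilon)=o(\varepsilon).\tag{5.2}
$$

Let $X_s=(x_{s\wedge\zeta}-x_t)/\sqrt T$ and $w_s=((|\Delta x_s|/\sqrt T)\wedge1)\mathbf 1_{\{s\le\rho\}}$. Unless indicated otherwise, sums over $s$ run over $(t,t+T]$. By Assumption A, the compensator of $\sum w_s^2$ is bounded by $C$. Also
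$$\overline{\mathbb E}\Big[\sum w_s^2\Big]=J(T)=:J\le C.$$

Take a càdlàg version of the bounded martingale $M_s(u)=e^{u^2c_t/2}\,\mathbb E_s[e^{iu(x_{t+T}-x_t)/\sqrt T}]$, and write
$$
M_s(u)=\exp\Big(iu\frac{x_s-x_t}{\sqrt T}+\frac{u^2c_t(s-t)}{2T}\Big)\Phi_s(u).
$$
With $r=(t+T-s)/T$, we have $\Phi_s(u)=e^{u^2c_tr/2}\mathcal L_{s,rT}(u\sqrt r)$ for $s<t+T$, and $\Phi_{t+T}=1$. Assumption A gives $|\Phi_s(u)-1|\le C\delta$ for $s<\zeta$. This holds first for rational $s$ and then for all $s$ by right-continuity. Define
$$
Y_s(u)=\log\Phi_s(u)\quad(s<\zeta),\qquad Y_s(u)=Y_{\zeta-}(u)\quad(s\ge\zeta).
$$
Then $Y(u)$ is a semimartingale with
$$
|Y(u)|\le C\delta,\qquad\mathbb E_t\big[[Y(u),\overline{Y(u)}]_{t+T}\big]\le C.\tag{5.3}
$$
For the second bound, note that $\Phi$ stopped at $\zeta$ is the product of three bounded processes: the stopped martingale $M$, the process $e^{-iuX}$, and a continuous process of finite variation. Each has conditionally expected quadratic variation at most $C$.

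If $D$ has order greater than $d$, Assumption B gives in the same way
$$
|DY_s-g_s|\le C\varepsilon\eta\quad(s<\zeta),\qquad g_s:=(rT)^\gamma D\big[f_t(rT,\sqrt r\,\cdot)\big],\quad g_{t+T}:=0.\tag{5.4}
$$
The function $g$ is $\mathcal F_t$-measurable, continuous in $s$, and bounded by $C\varepsilon$.

Finally, define
$$
\begin{aligned}
\Psi_s(u)&=\int_t^{s\wedge\zeta}\Big(\psi_v\big(\tfrac u{\sqrt T}\big)+\frac{u^2c_t}{2T}\Big)dv,\\
B_s(u)&=iu[X,Y(u)]^c_s+\tfrac12[Y(u),Y(u)]^c_s+\sum_{t<v\le s}\Big(e^{iu\Delta X_v}\big(e^{\Delta Y_v(u)}-1\big)-\Delta Y_v(u)\Big).
\end{aligned}
$$

**Lemma 5.1.** *There is an adapted process $R(u)$, zero before $\zeta$, constant from $\zeta$ on and bounded by $C$, such that $Y(u)+\Psi(u)+B(u)+R(u)$ is a square-integrable martingale.*

*Proof.* Let $G_s=\exp(iuX_s+u^2c_t(s\wedge\zeta-t)/(2T))$ and $M'=Ge^{Y}$. Then $1/C\le|M'|\le C$. The process $M'$ differs from the martingale $M$ stopped at $\zeta$ only by a bounded jump at $\zeta$. Hence $\int dM'/M'_-$ is a square-integrable martingale up to such a jump.

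By the product rule,
$$\int\frac{dM'}{M'_-}=L^G+L^Y+[L^G,L^Y],\qquad L^G=\int\frac{dG}{G_-},\quad L^Y=\int e^{-Y_-}\,de^{Y}.$$
The process $L^G-\Psi$ is a local martingale by [14, Theorem II.2.42], and it is square-integrable by Assumption A. Itô's formula gives $L^Y+[L^G,L^Y]=Y-Y_t+B$. ∎

Let $\operatorname{TV}$ denote total variation over $[t,t+T]$. Define
$$
q_j^2=\max_D\overline{\mathbb E}\big[[DY,\overline{DY}]_{t+T}\big],\qquad b_j=\max_D\overline{\mathbb E}\big[\operatorname{TV}(DB)\big],
$$
where the maxima run over all $D$ of order at least $j$. Both sequences are nonincreasing. The summand in $B(u)$ is bounded by $C(w|\Delta Y(u)|+|\Delta Y(u)|^2)$. So (5.3) and the Kunita–Watanabe inequality give
$$
q_0\le C,\qquad b_0\le Cq_0,\qquad\mathbb E_t[\operatorname{TV}(B(u))]\le C.\tag{5.5}
$$

### 5.2. Three estimates

**Lemma 5.2.** *If $D$ has order $j>d$, then*
$$
\overline{\mathbb E}\Big|D\log\mathcal L_{t,T}-\mathbb E_t\sum_{t<s\le(t+T)\wedge\rho}\varphi_D\big(\tfrac{\Delta x_s}{\sqrt T}\big)\Big|\le b_j+o(\varepsilon).
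$$

*Proof.* Since $D$ annihilates quadratics, $DY_t=D\log\mathcal L_{t,T}$ and
$$
D\Psi_s=\int_t^{s\wedge\zeta}\!\!\int\varphi_D\big(\tfrac z{\sqrt T}\big)F_v(dz)\,dv.\tag{5.6}
$$
Apply $D$ in Lemma 5.1 and take conditional expectations. The terms $DY_{t+T}$ and $DR_{t+T}$ are bounded by $C\mathbf 1_{\{\zeta\le t+T\}}$. So is the change in (5.6) when $\zeta$ is replaced by $\rho$. The claim follows from (5.2). ∎

The next lemma bounds drifts by quadratic variations of lower order.

**Lemma 5.3.** *For $j\ge1$ and every fixed integer $L\ge2$,*
$$
b_j\le C\big(q_{\lceil(j-1)/L\rceil}+\delta^{L-1}+\delta J\big),\tag{5.7}
$$
$$
b_j\le C\big(q_{j-1}+q_0\,q_{\lceil j/2\rceil}+\delta q_0^2+\delta J\big).\tag{5.8}
$$

*Proof.* We use the Leibniz rule, the Kunita–Watanabe inequality and the bound $[X,X]^c\le C$. They show that the two continuous terms of $B$ contribute at most $Cq_{j-1}$ and $Cq_0q_{\lceil j/2\rceil}$ to $b_j$. Both contributions are admissible in (5.7) and in (5.8).

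At a jump time, put $y=\Delta Y$, $z=\Delta X\mathbf 1_{\{|\Delta X|\le1\}}$ and $N(y)=e^y-1-y$. We have $|y|_0\le C\delta$, $|z|\le w$ and $e^{iu\Delta X}=1+iuz+O(w^2)$. The summand in $B$ therefore equals
$$iuz\,y+(1+iuz)N(y)+O(\delta w^2).$$
By (A.1), its seminorm $|\cdot|_j$ is at most
$$
Cw|y|_{j-1}+|N(y)|_j+Cw|N(y)|_{j-1}+C\delta w^2.\tag{5.9}
$$
By (A.2),
$$|N(y)|_k\le C|y|_0|y|_{\lceil k/L\rceil}+C\delta^{L-1}|y|_0^2.$$
Sum (5.9) over the jump times and apply the Cauchy–Schwarz inequality, using $\overline{\mathbb E}\sum|y|_k^2\le Cq_k^2$ and $\overline{\mathbb E}\sum w^2=J\le C$. This gives (5.7).

For (5.8), take $L=2$ in the second term of (5.9), and bound the third term by $Cw|y|_0^2\le C\delta(w^2+|y|_0^2)$. ∎

The last lemma bounds quadratic variations by drifts. The gain of the factor $\varepsilon\eta$ comes from persistence of the expansion.

**Lemma 5.4.** *If $j>d$, then $q_j^2\le C\varepsilon\eta\,(b_j+J)+o(\varepsilon^2)$.*

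*Proof.* Let $D$ have order at least $j$. Put $Z=DY$, $A=D(\Psi+B+R)$ and $a=\mathbb E_t[\operatorname{TV}(A)]$. By (5.1), (5.2), (5.5) and (5.6),
$$
a\le C,\qquad\overline{\mathbb E}[a]\le C(b_j+J)+o(\varepsilon).
$$

The function $g$ in (5.4) need not have finite variation, so we center $Z$ at
$$h_s=\mathbb E_t[Z_s]=Z_t-\mathbb E_t[A_s].$$
Splitting $A$ into four increasing processes shows that $h$ has a càdlàg version with $\operatorname{TV}(h)\le Ca$. Put $\varrho=\varepsilon(\eta+\pi)$. By (5.4), $|Z|\le C\varepsilon$ and $|h-g|\le C\varrho$. Since $g$ is continuous, $|\Delta h|\le C\varrho$, and so $\sum|\Delta h|^2\le C\varrho a$.

The process $Z'=Z-h$ starts at zero and satisfies $|Z'_s|\le C\varrho+C\varepsilon\mathbf 1_{\{\zeta\le s\}}$. In particular, $|Z'_-|\le C\varrho$ on $(t,\zeta]$, which carries $dA$. Integration by parts gives
$$
[Z',\overline{Z'}]_{t+T}=|Z'_{t+T}|^2-2\operatorname{Re}\int_t^{t+T}\overline{Z'_{s-}}\,dZ'_s.
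$$
By Lemma 5.1, $Z'+A+h$ is a square-integrable martingale. As $\operatorname{TV}(h)$ is $\mathcal F_t$-measurable, we obtain
$$
\mathbb E_t\big[[Z',\overline{Z'}]_{t+T}\big]\le C(\varrho^2+\varepsilon^2\pi)+C\varrho a+C(\varrho+\varepsilon\pi)a.
$$
Adding the jumps of $h$ and using $a\le C$, we get
$$\mathbb E_t\big[[Z,\overline Z]_{t+T}\big]\le C(\varepsilon\eta a+\varepsilon^2\eta^2+\varepsilon\pi).$$
Now average over $t$ and use (5.2). ∎

### 5.3. The iteration

Choose integers $L\ge2$ and $N\ge1$ with
$$(L-1)H\ge\gamma+\kappa,\qquad(1-2^{-N})(\gamma+\kappa)>\gamma.$$
Put $j_0=d$ and $j_{n+1}=Lj_n+1$. Let $m\ge j_{N+1}$ be a multiple of four, and let $\#\mathcal U=m+1$.

Combine (5.7) with Lemma 5.4, and use $\sqrt{\varepsilon\eta J}\le\sqrt\eta\,(\varepsilon+J)$. This gives
$$
q_{j_{n+1}}\le C\sqrt{\varepsilon\eta\,q_{j_n}}+C\sqrt\eta\,J+o(\varepsilon).
$$
Starting from $q_{j_0}\le C$, induction yields
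$$q_{j_n}\le C(\varepsilon\eta)^{1-2^{-n}}+C\sqrt\eta\,J+o(\varepsilon).$$
For $n=N$ the first term is $o(\varepsilon)$. One more application of (5.7) gives
$$
b_m\le o(\varepsilon)+C(\sqrt\eta+\delta)J.\tag{5.10}
$$

We remove $J$ by a positivity argument. Take $\mathcal U=\{\lambda k:k\in\mathbb Z,\ |k|\le m/2\}$ with $\lambda\in[1,2]$. For the difference $D$ of order $m$,
$$\varphi_D(z)=\frac{(2\sin(\lambda z/2))^m}{m!\,\lambda^m}\ge0.$$
The integral of this expression over $\lambda\in[1,2]$ is at least $1/C$ for $|z|\ge1$. Also, $|D\log\mathcal L_{t,T}|\le C\varepsilon$ by Assumption B. All our estimates are uniform in $\lambda$, so Lemma 5.2 and (5.10) give
$$
T\,\mathbb E\,\#\{s\le\rho:(\Delta x_s)^2\ge T\}\le CT^\gamma+C(T^{\kappa/2}+T^H)J(T).
$$
The function $J(T)=\int_0^T\mathbb E\,\#\{s\le\rho:(\Delta x_s)^2\ge r\}\,dr$ is finite and nondecreasing. Dividing the last display by $T$ and integrating therefore gives
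$$J(T)\le CT^\gamma+C(T^{\kappa/2}+T^H)J(T).$$
This proves (3.2).

By (5.10), we now have $b_m=o(\varepsilon)$ for every set of $m+1$ nodes. Lemma 5.2 then shows that every divided difference of order $m$ of
$$u\mapsto\log\mathcal L_{t,T}(u)-\mathbb E_t\int_t^{(t+T)\wedge\rho}\psi_s\big(\tfrac u{\sqrt T}\big)\,ds$$
has average modulus $o(\varepsilon)$. On any finite set, these differences control the distance to the polynomials of degree less than $m$. This proves (3.1). ∎

## 6. Proof of Theorems 3.2 and 3.3

**Proof of Theorem 3.2.** Fix $\tau\le1$. Let $\mathcal G$ be the space of Borel functions $g$ for which $|g(z)|/(z^2\wedge1)$ is bounded and $g(0)=0$. For $g\in\mathcal G$, put
$$
N_h(g)=h^\beta\sum_{s\le\tau\wedge\rho}g(\Delta x_s/h),\qquad\|g\|_*=\limsup_{h\to0}\mathbb E\,N_h(|g|).
$$
By (3.2), $\|(z/r)^2\wedge1\|_*\le Cr^{-\beta}$ for every $r>0$. Hence
$$
\|z^2\mathbf 1_{\{|z|\le r\}}\|_*\le Cr^{2-\beta},\qquad\|\mathbf 1_{\{|z|\ge r\}}\|_*\le Cr^{-\beta}.\tag{6.1}
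$$

Let $\mathcal G_0$ consist of those $g\in\mathcal G$ for which $N_h(g)$ converges in $L^1$ as $h\to0$, and call the limit $N_0(g)$. This is a linear subspace of $\mathcal G$ that is closed under $\|\cdot\|_*$. The map $N_0$ is linear and positive. It satisfies $\mathbb E|N_0(g)|\le\|g\|_*$, with equality if $g\ge0$. Since $N_h(g(\lambda\cdot))=\lambda^\beta N_{h/\lambda}(g)$, the space $\mathcal G_0$ is invariant under dilations, and
$$
N_0(g(\lambda\cdot))=\lambda^\beta N_0(g),\qquad\lambda>0.\tag{6.2}
$$

*Step 1.* We claim that if $D$ has order $j>d$ and $b_j=o(\varepsilon)$, then $\varphi_D\in\mathcal G_0$ and
$$
N_0(\varphi_D)=\int_0^{\tau\wedge\rho}Df_s(0,\cdot)\,ds.\tag{6.3}
$$

Take $T=h^2$, so that $h^\beta=T/\varepsilon$. Split $N_h(\varphi_D)$ into sums over the intervals $(t,t+T]$. Completing the interval that contains $\tau$ costs $O(h^\beta)$ in $L^1$.

On each interval, $w_s\le1$ and the compensator of $\sum w_s^2$ is bounded. Expanding the square therefore gives $\mathbb E_t[(\sum w_s^2)^2]\le C\,\mathbb E_t[\sum w_s^2]$. By orthogonality of martingale differences, replacing each sum by its $\mathcal F_t$-conditional expectation causes a mean square error of at most $Ch^{2\beta}J(T)/T\le Ch^\beta$.

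Lemma 5.2 and Assumption B now give
$$
N_h(\varphi_D)-T\sum_{t\in T\mathbb N_0,\ t<\tau\wedge\rho}Df_t(T,\cdot)\longrightarrow0\qquad\text{in }L^1.
$$
The Riemann sum differs from $\int_0^{\tau\wedge\rho}Df_s(T,\cdot)\,ds$ by at most $C(\eta+\overline{\mathbb E}[\pi]+T)$ in $L^1$. Dominated convergence proves (6.3). By Section 5.3, this applies to every $D$ of order $m$.

*Step 2.* We show that every continuous function in $\mathcal G$ belongs to $\mathcal G_0$. By the appendix, the functions $\varphi_D$ with $D$ of order $m$ span all trigonometric polynomials that are $O(|z|^m)$ at zero.

Let $g$ be continuous with compact support in $(-R,R)\setminus\{0\}$. Its $2R$-periodic extension $g_R$ has the form $\sin^m(\pi z/2R)\,\tilde g(z)$, with $\tilde g$ continuous and periodic. Approximating $\tilde g$ uniformly by trigonometric polynomials shows that $g_R\in\mathcal G_0$. By (6.1), $\|g-g_R\|_*\to0$ as $R\to\infty$, so $g\in\mathcal G_0$. Another application of (6.1) removes the condition on the support.

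*Step 3.* For $\lambda>1$, let $g_\lambda$ be continuous and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[\lambda,\infty)$. Then $g_\lambda\le\mathbf 1_{(1,\infty)}\le g_\lambda(\lambda\cdot)$. By (6.1) and (6.2),
$$\|g_\lambda(\lambda\cdot)-g_\lambda\|_*=(\lambda^\beta-1)\|g_\lambda\|_*\longrightarrow0\qquad\text{as }\lambda\downarrow1.$$
So $\mathbf 1_{(1,\infty)}\in\mathcal G_0$, and the same argument applies on the negative half-line.

Put $A^\pm_\tau=N_0(\mathbf 1_{\{\pm z>1\}})$. By (6.2), $N_0(\mathbf 1_{\{\pm z>r\}})=r^{-\beta}A_\tau^\pm$. Let $D$ have order at least two. By (6.1), we can approximate $\varphi_D$ by step functions in $\|\cdot\|_*$ and in $L^1(|z|^{-1-\beta}dz)$ simultaneously. This gives
$$
N_0(\varphi_D)=A_\tau^+\,DS^++A_\tau^-\,DS^-.\tag{6.4}
$$

*Step 4.* Compare (6.3) and (6.4) for all $D$ of order $m$ with rational nodes. By continuity in $u$, the function
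$$
\int_0^{\tau\wedge\rho}f_s(0,\cdot)\,ds-A_\tau^+S^+-A_\tau^-S^-\tag{6.5}
$$
is almost surely a polynomial of degree less than $m$. Almost surely this holds for all rational $\tau$ at once, and $A^\pm_\tau$ is nondecreasing along the rationals.

Hence the average of $f_s(0,\cdot)$ over any rational interval in $[0,\rho)$ belongs to the cone
$$\{p+a^+S^++a^-S^-:\ \deg p<m,\ a^\pm\ge0\}.$$
This cone is closed and finite-dimensional. The map $s\mapsto f_s(0,\cdot)$ is right-continuous, because $f$ is right-continuous in the supremum norm. Thus (3.3) holds for all $t<\rho$.

The functions $S^\pm$ are linearly independent modulo polynomials. So (6.5) gives $A_\tau^\pm=\int_0^{\tau\wedge\rho}a_s^\pm\,ds$, which is (3.4).

Finally, $\mathcal L_{t,T}(-u)=\overline{\mathcal L_{t,T}(u)}$. By Assumption B and right-continuity, $f_t(0,-u)-\overline{f_t(0,u)}$ is a polynomial of degree at most $d$. Since $S^\pm(-u)=\overline{S^\pm(u)}$, the coefficients of $P_t$ of order greater than $d$ are real. ∎

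**Proof of Theorem 3.3.** We first show that $q_0\le C\delta$. By Assumption A,
$$
\overline{\mathbb E}[\operatorname{TV}(\Psi(u))]\le C\Big(\sqrt T+\delta+J+\sqrt T\;\mathbb E\sum_{s\le\rho}|\Delta x_s|\mathbf 1_{\{\sqrt T<|\Delta x_s|\le1\}}\Big).
$$
By (3.2) and $H\le\gamma$, the expected number of jumps larger than $r\le1$ is at most $Cr^{2H-2}$. Since $H<\frac12$, a dyadic decomposition bounds the last term by
$$C\sqrt T\sum_{k\ge0}(2^k\sqrt T)^{2H-1}\le C\delta.$$
So $\overline{\mathbb E}[\operatorname{TV}(\Psi(u))]\le C\delta$. Integrate $|Y(u)|^2$ by parts, and use Lemma 5.1 together with (5.2), (5.3) and (5.5). We get $q_0^2\le C\delta^2+C\delta q_0$, and hence $q_0\le C\delta$.

Put $r=\varepsilon\eta$. Our hypotheses give $\delta^3\le r\le\delta$. For $j\ge2$, define
$$\omega_j=r\,(\delta/r)^{2^{2-j}}.$$
Then $\omega_2=\delta$, $\omega_{j+1}=\sqrt{r\omega_j}$, and $\omega_j$ decreases to $r$. From $\delta^3\le r$ we get $\delta\omega_2\le\omega_3$ and $\delta\omega_3\le r$. Therefore
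$$\delta\,\omega_{\lceil(j+1)/2\rceil}\le\omega_j\qquad\text{for all }j\ge2.$$

Suppose that $q_k\le C\omega_k+o(\varepsilon)$ for $2\le k\le j$. This is true for $j=2$. Then (5.8), (3.2) and Lemma 5.4 give
$$
b_{j+1}\le C\omega_j+o(\varepsilon),\qquad q_{j+1}\le C\omega_{j+1}+o(\varepsilon).
$$
By induction these bounds hold for all $j\ge2$.

Let $n\ge1$ satisfy $(2^{n-1}-1)\kappa>\gamma-H$. This inequality is equivalent to $\omega_{n+1}=o(\varepsilon)$, so $b_{n+2}=o(\varepsilon)$ for every set of $n+3$ nodes. Thus (6.3) holds for all $D$ of order $n+2$, and Step 4 above gives $\deg P_t<n+2$.

Consequently, degree $n+2\ge3$ is possible only if $(2^{n-1}-1)\kappa\le\gamma-H$. This is (3.5). ∎

## 7. Proof of Theorems 3.4 and 3.5

The construction uses a chain of mean-reverting processes whose time scales are chosen so that each step of the last iteration is nearly an equality.

Put $\mathcal E_{t,s}(\theta)=\exp(i\theta(W_s-W_t)+\theta^2(s-t)/2)$. For a square-integrable process $V$, define
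$$
\mathcal K_{t,T}V(u)=-\frac{u^2}{2T}\int_t^{t+T}\mathbb E_t\big[V_s\big(\mathcal E_{t,s}(u/\sqrt T)-1\big)\big]\,ds.
$$
Fix a smooth function $\vartheta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. The letters $\ell$ and $\ell_0$ denote integer powers of two.

**Lemma 7.1.** *Let $P$ be as in Theorem 3.4, and suppose that $(2^{n-1}-1)\kappa<\gamma-H$. For each $\ell_0\le\frac12$ there are a real process $V$ on $[0,2]$, adapted to $W$ and with $V_0=0$, and a random variable $\Lambda\in L^2$ such that*
$$
|V_s-V_t|\le\Lambda|s-t|^H,\tag{7.1}
$$
$$
\big|\mathcal K_{t,T}V(u)-\vartheta(T/\ell_0)\,T^\gamma P(iu)\big|\le\Lambda e^{|u|}T^{\gamma+\kappa}.\tag{7.2}
$$
*The second bound holds for $t,T\le1$ and every bounded real $\mathcal F_t$-measurable $u$. Moreover, $\|\Lambda\|_2\to0$ as $\ell_0\to0$.*

*Proof.* By linearity we may take $P(z)=z^{n+2}$. Choose $\kappa'>\kappa$ such that
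$$H':=\gamma-(2^{n-1}-1)\kappa'>H.$$
For $h>0$ and $\ell\le2\ell_0$, put
$$
k(h)=\frac{d^2}{dh^2}\Big(2\vartheta(h/\ell_0)\,h^{\gamma+1+n/2}\Big),\qquad k_\ell(h)=k(h)\big(\vartheta(h/\ell)-\vartheta(2h/\ell)\big).
$$
Then $k=\sum_\ell k_\ell$, and $k_\ell$ is supported in $[\ell/2,2\ell]$. Also $|k_\ell|+\ell|k_\ell'|\le C\ell^{\gamma+n/2-1}$, with $C$ independent of $\ell_0$.

*The construction at scale $\ell$.* Put $Z^n\equiv1$. For $j=n-1,\dots,1$, define
$$
\tau_j=\ell^{\,1+2^{n-j}\kappa'},\qquad Z^j_s=\frac1{\tau_j}\int_0^se^{-(s-r)/\tau_j}Z_r^{j+1}\,dW_r.
$$
Then set
$$V^\ell_s=\int_0^sk_\ell(s-r)Z_r^1\,dW_r.$$
For $p\ge2$, the Burkholder–Davis–Gundy inequality gives $\|Z_s^j\|_p\le C_pz_j$, where
$$
z_j=(\tau_j\cdots\tau_{n-1})^{-1/2}=\ell^{-(n-j)/2-(2^{n-j}-1)\kappa'}.
$$
The equation $\tau_j\,dZ^j=-Z^j\,ds+Z^{j+1}\,dW$ gives the same bound for the supremum of $|Z^j|$ over an interval of length $\tau_j$. Cover $[0,2]$ by such intervals and take $p$ large. This shows that
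$$
\xi_\ell:=\max_{j\le n}\ \sup_{s\le2}\ |Z_s^j|/z_j\ge1\qquad\text{satisfies}\qquad\|\xi_\ell\|_2\le C_\iota\ell^{-\iota}\quad\text{for every }\iota>0.\tag{7.3}
$$

*Proof of (7.1).* For $H<H''<H'$, the bounds on $k_\ell$ give
$$
\|V_s^\ell-V_t^\ell\|_p\le C_pz_1\ell^{\gamma+(n-1)/2}\Big(1\wedge\frac{|s-t|}\ell\Big)\le C_p\,\ell^{H'-H''}|s-t|^{H''}.
$$
By Kolmogorov's criterion, the $H$-Hölder seminorm of $V^\ell$ has $L^2$ norm $O(\ell^{H'-H''})$. So $V=\sum_{\ell\le2\ell_0}V^\ell$ satisfies (7.1), with a constant that tends to zero in $L^2$ as $\ell_0\to0$.

*Proof of (7.2).* Let $\theta=u/\sqrt T$ and
$$e_j(s)=\mathbb E_t[Z_s^j\mathcal E_{t,s}(\theta)]-(i\theta)^{n-j}.$$
Then $e_n=0$, and Itô's formula gives $\tau_je_j'=-e_j+i\theta e_{j+1}$ for $j<n$. Hence
$$
\int_t^{t+T}|e_j(s)|\,ds\le\tau_j\big(|Z_t^j|+|\theta|^{n-j}\big)+|\theta|\int_t^{t+T}|e_{j+1}(s)|\,ds.\tag{7.4}
$$
For $s\in[t,t+T]$, Itô's isometry gives
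$$
\mathbb E_t\big[V_s^\ell(\mathcal E_{t,s}(\theta)-1)\big]=(i\theta)^n\int_0^{s-t}k_\ell(h)\,dh+i\theta\int_t^sk_\ell(s-r)e_1(r)\,dr.\tag{7.5}
$$
Both terms vanish unless $\ell\le2T$. In that case $|\theta|\le2|u|\ell^{-1/2}$. By (7.4), the last term of (7.5) is then at most
$$
C\ell^{\gamma+n/2-1}\sum_{j=1}^{n-1}|\theta|^j\tau_j\big(|Z_t^j|+|\theta|^{n-j}\big)\le C(1+|u|)^n\,\xi_\ell\,\ell^{\gamma+\kappa'}.
$$
Here we used $\ell^{-(n-j)/2}\le z_j$ and the identity $\ell^{\,n/2-1-j/2}\,\tau_jz_j=\ell^{\kappa'}$.

The sum of these errors over $\ell$ is at most
$$C(1+|u|)^n\,T^{\gamma+\kappa}\sum_{\ell\le2\ell_0}\ell^{\kappa'-\kappa}\xi_\ell.$$
By (7.3), the last series tends to zero in $L^2$ as $\ell_0\to0$. The first terms in (7.5) contribute to $\mathcal K_{t,T}V(u)$ exactly
$$
\frac{(iu)^{n+2}}{2T^{1+n/2}}\int_0^T\!\!\int_0^sk(h)\,dh\,ds=\vartheta(T/\ell_0)\,T^\gamma(iu)^{n+2}.
$$
Since $(1+|u|)^{n+2}\le Ce^{|u|}$, this proves (7.2). ∎

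Let $\phi(v)=1+\frac12\tanh(2v)$. Given $V$, define $x^0$ by (3.6) with
$$\sigma^2=c=\phi(V),\qquad\text{and put}\qquad\lambda=\phi'(V)/\phi(V).$$

**Lemma 7.2.** *Let $V$ be adapted to $W$ and satisfy (7.1), with $V_0=0$ and $\Lambda\in L^2$. Put $\Lambda_t=\mathbb E_t[(1+\Lambda)^2]$. Let $x=x^0$, $t,T\le1$ and $|u|\le U$. Then $|e^{u^2c_t/2}\mathcal L_{t,T}(u)-1|\le C\Lambda_t^{1/2}T^H$. If $\Lambda_tT^{2H}\le1/C$, then also*
$$
\big|\log\mathcal L_{t,T}(u)-p_{t,T}(u)-\lambda_t\,\mathcal K_{t,T}V(\sigma_tu)\big|\le C\Lambda_tT^{2H},
$$
*where $p_{t,T}$ is quadratic and $C$ depends only on $U$.*

*Proof.* Let $\theta=u/\sqrt T$ and $G_s=\exp(i\theta(x_s-x_t)+\frac12(\theta^2+i\theta)c_t(s-t))$. This process is bounded on $[t,t+T]$. By Itô's formula,
$$
\mathbb E_t[G_{t+T}]=1-\tfrac12(\theta^2+i\theta)\int_t^{t+T}\mathbb E_t[(c_s-c_t)G_s]\,ds.
$$
The right-hand side is $1+O(\Lambda_t^{1/2}T^H)$, which gives the first claim.

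The term with $i\theta$ is $O(\Lambda_tT^{H+1/2})$. Moreover,
$$
\mathbb E_t|G_s-\mathcal E_{t,s}(\sigma_t\theta)|^2\le C\Lambda_tT^{2H},\qquad|c_s-c_t-\phi'(V_t)(V_s-V_t)|\le C\Lambda^2T^{2H}.
$$
Since $H<\frac12$, it follows that
$$
\mathbb E_t[G_{t+T}]=1-\frac{u^2\phi'(V_t)}{2T}\int_t^{t+T}\mathbb E_t[V_s-V_t]\,ds+\lambda_t\,\mathcal K_{t,T}V(\sigma_tu)+O(\Lambda_tT^{2H}).
$$
Taking logarithms proves the second claim. ∎

Put $\rho_N=1\wedge\inf\{t:\Lambda_t\ge N\}$. By Doob's inequality, $\mathbb Q(\rho_N=1)\to1$. An $\mathcal F_s$-measurable quantity that is bounded by $\Lambda$ is also bounded by $\mathbb E_s[\Lambda]$. So before $\rho_N$ we may replace $\Lambda$ by $\sqrt N$ in (7.1) and (7.2). Together with Lemma 7.2, this shows that $x^0$ satisfies Assumption A locally.

**Proof of Theorem 3.4.** Take $V$ from Lemma 7.1 with $\ell_0=\frac12$. Condition (3.7) gives $\gamma+\kappa\le2H$ and $\kappa<H$. The two lemmas therefore show that $x^0$ satisfies Assumption B locally, with $d=2$ and $f_t(T,u)=\lambda_tP(i\sigma_tu)$.

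Let $L$ be an independent Lévy process without Gaussian part and with Lévy measure
$$\beta|z|^{-1-\beta}\big(a^+\mathbf 1_{(0,1]}(z)+a^-\mathbf 1_{[-1,0)}(z)\big)\,dz.$$
Choose its drift so that $e^L$ is a martingale. A change of variables gives
$$
\log\mathbb E\big[e^{iuL_T/\sqrt T}\big]=T^\gamma\big(a^+S^+(u)+a^-S^-(u)\big)+iu\,r_T+O(T),
$$
where $r_T=O(T^{\gamma\wedge1/2}\log(1/T))=O(T^H)$. Since $\gamma+\kappa<1$, the process $x^0+L$ has all the stated properties. ∎

**Proof of Theorem 3.5.** On each interval $[-N,N]$, first approximate $g$ uniformly by a continuous Hermitian function that vanishes near zero. Divide this function by $(iu)^3$ and apply the Weierstrass theorem. Taking successive differences of the approximations, we obtain
$$g(u)=\sum_{N\ge1}P_N(iu).$$
Here the $P_N$ are real polynomials divisible by $z^3$, and $\sum_N\sup_{|u|\le U}|P_N(iu)|<\infty$ for every $U$.

Apply Lemma 7.1 to $P_N$ with a sufficiently small exponent $\kappa_N>0$. Choose the cutoff $\ell_0=\ell_N$ so small that the resulting pair $(V^{(N)},\Lambda^{(N)})$ satisfies $\|\Lambda^{(N)}\|_2\le2^{-N}$. Then $V=\sum_NV^{(N)}$ satisfies (7.1) with $\Lambda=\sum_N\Lambda^{(N)}\in L^2$. By linearity,
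$$
\big|T^{-\gamma}\mathcal K_{t,T}V(u)-g(u)\big|\le\sum_N\big(1-\vartheta(T/\ell_N)\big)|P_N(iu)|+e^{|u|}\sum_N\Lambda^{(N)}T^{\kappa_N}.
$$
The right-hand side does not depend on $t$. By dominated convergence it tends to zero almost surely, locally uniformly in $u$. Since $2H>\gamma$ and $\sup_{t\le1}\Lambda_t<\infty$ almost surely, Lemma 7.2 completes the proof. ∎

## 8. Proof for Section 4

**Proof of Corollary 4.1.** Put $R=\log(1/T)$ and $X=(x_{t+T}-x_t)/\sqrt T$. Let $O_T(z)$ be the price of the out-of-the-money option with log-strike $x_t+z\sqrt T$, divided by $e^{x_t}\sqrt T$. With $\mathfrak n$ the standard normal density,
$$
O_T(z)=\mathrm{BS}(z,\Sigma_{t,T}(z)),\qquad\mathrm{BS}(z,\Sigma)=\int_0^\Sigma\mathfrak n\Big(\frac zv-\frac{v\sqrt T}2\Big)\,dv.
$$
For $|z|\le R$ and small $T$, (4.1) keeps $\Sigma_{t,T}(z)$ in a fixed compact subset of $(0,\infty)$. Since $\kappa\le H\le\gamma\wedge\frac12$, we obtain on this range $O_T(z)\le Ce^{-z^2/C}$ and
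$$
\big|O_T(z)-\mathrm{BS}(z,\Sigma_{t,T}(0))-T^\gamma\mathfrak n(z/\sigma_t)\Theta_t(z)\big|\le CT^{\gamma+\kappa}e^{-z^2/C}.\tag{8.1}
$$
Markov's inequality, applied to the option payoffs at $z=\pm R/4$, shows that $\mathbb Q(|X|>R/2\mid\mathcal F_t)$ decays faster than every power of $T$. The same is true in the Black–Scholes model with volatility $\Sigma_{t,T}(0)$.

For $g\in C_c^2(\mathbb R)$, the spanning formula of [3], which is Taylor's formula in the price variable, reads
$$
\mathbb E_t[g(X)]=g(0)+\int e^{-z\sqrt T}\big(g''(z)-\sqrt T\,g'(z)\big)O_T(z)\,dz.
$$
Apply it to $g(z)=e^{iuz}\vartheta(2|z|/R)$ in both models and subtract. By (8.1),
$$
\mathcal L_{t,T}(u)=e^{-(u^2+iu\sqrt T)\Sigma_{t,T}(0)^2/2}-T^\gamma u^2\int e^{iuz}\mathfrak n(z/\sigma_t)\Theta_t(z)\,dz+O(T^{\gamma+\kappa}),
$$
uniformly for $|u|\le U$ and $t<\rho$. Hence Assumptions A and B hold with $d=2$ and
$$
f_t(T,u)=-u^2e^{u^2c_t/2}\int e^{iuz}\mathfrak n(z/\sigma_t)\Theta_t(z)\,dz.
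$$
This process is $\kappa$-regular because it is a Lipschitz function of $c_t$ and of the weighted function $\Theta_t$.

The function $f_t$ is smooth in $u$. So $a_t^\pm=0$ in Theorem 3.2, and $f_t$ is a polynomial divisible by $u^2$. By Fourier inversion, $\Theta_t$ is either zero or a polynomial of degree $\deg P_t-2$. The degree bound follows from Theorem 3.3. ∎

## Appendix: Some facts on divided differences

For distinct nodes $v_0,\dots,v_k$, the divided difference of order $k$ is
$$
y[v_0,\dots,v_k]=\sum_{l=0}^k\frac{y(v_l)}{\prod_{l'\ne l}(v_l-v_{l'})}.
$$
We use the following standard facts [7].

- On a finite set, the common kernel of the differences of order $k$ consists of the polynomials of degree less than $k$. These differences therefore span all linear functionals that annihilate such polynomials, and they control the distance to them.
- For smooth $y$, we have $|y[v_0,\dots,v_k]|\le\sup|y^{(k)}|/k!$.
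- The Leibniz rule holds: $(y\tilde y)[v_0,\dots,v_k]=\sum_{l=0}^ky[v_0,\dots,v_l]\,\tilde y[v_l,\dots,v_k]$.

For the seminorms of Section 5, the Leibniz rule gives
$$
|y\tilde y|_j\le C\max_{k+l=j}|y|_k|\tilde y|_l,\qquad|uy|_j\le C|y|_{j-1}\quad(j\ge1).\tag{A.1}
$$
By induction, $|y^n|_j\le C^n|y|_0^{n-1}|y|_{\lceil j/n\rceil}$. Use this bound in the exponential series for $2\le n\le L$, and use $|y^n|_j\le C^n|y|_0^n$ for $n>L$. For bounded $|y|_0$, the result is
$$
|e^y-1-y|_j\le C|y|_0\,|y|_{\lceil j/L\rceil}+C|y|_0^{L+1}.\tag{A.2}
$$
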